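# Sharp inequalities between the lock-in and pull-in ranges of PLL with lead-lag filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** A second-order PLL with lag or lead-lag filter is studied. For odd phase detector characteristics that are concave on $[0,\pi]$, one frequency step from a locked state is shown to decide global stability. Hence the lock-in range lies inside the pull-in range automatically. For the triangular and the sinusoidal characteristics a converse is obtained: the squared pull-in frequency is at most $8/3$, respectively $4$, times the product of the hold-in and the conservative lock-in frequencies. The inequalities hold for all gains and time constants, and their constants are best possible.

## I. Introduction

The acquisition properties of a phase-locked loop (PLL) are described by the hold-in, pull-in and lock-in frequencies $\omega_h,\omega_p,\omega_l$ [1], [2]. The lock-in frequency concerns transients that start from locked states. The pull-in frequency concerns all initial states, and for a lead-lag filter it may be determined by the birth of a hidden oscillation.

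Phase-plane analysis of the pull-in range goes back to F. Tricomi [3], M.V. Kapranov [4] and N.A. Gubar' [5]. Exact formulae for piecewise-linear characteristics, including the hidden part of the stability boundary, are given by Kuznetsov, Lobachev and Mokaev [6]. The lock-in range was computed in [7]. Blagov, Kuznetsov, Lobachev, Yuldashev and Yuldashev [8] found exact equations for the *conservative* lock-in frequency $\omega_l^c$, which allows unstable initial equilibria, in the case of the triangular characteristic.

In [2], [7], [8] the inclusion of the lock-in range in the pull-in range is a part of the definition. It is pointed out in [7] that the computation by frequency steps does not guarantee this inclusion, and the two frequencies are compared there numerically. The separatrix condition solved in [8] does not involve $\omega_p$ either. This raises a question: *what does the absence of cycle slipping after frequency steps say about the pull-in range?*

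We define $\omega_l$ and $\omega_l^c$ by frequency steps alone. For the model of [8] we prove that
$$\omega_l^c\le\omega_l\le\omega_p\le\sqrt{\tfrac83\,\omega_h\,\omega_l^c}.$$
The inequality $\omega_l\le\omega_p$ holds for every odd Lipschitz characteristic that is concave on $[0,\pi]$, and it can fail without concavity. The last inequality also holds for the sinusoidal characteristic, with $4$ in place of $8/3$.

A square-root law for $\omega_p$ is classical as a high-gain approximation (Richman [9]; see also [1], [10]), and it suggests these constants. To our knowledge, it has not been shown to be an inequality valid for all parameters, with either lock-in frequency. Our tools, an energy function and comparison curves, are the classical ones [3], [11].

## II. Mathematical model and frequency ranges

The baseband model with filter $F(s)=\frac{1+\tau_2s}{1+(\tau_1+\tau_2)s}$, $\tau_1>0$, $\tau_2\ge0$, and gain $K_{\rm vco}>0$ is [8]
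$$\dot x=\frac{-x+\tau_1v(\theta)}{\tau_1+\tau_2},\qquad 
\dot\theta=\omega_e^{\rm free}-K_{\rm vco}\frac{x+\tau_2v(\theta)}{\tau_1+\tau_2}.\tag{1}$$
Here $x$ is the filter state, $\theta$ is the phase error and $\omega_e^{\rm free}$ is the frequency error. Unless stated otherwise, the phase detector characteristic satisfies

**(H)** $v$ is odd, $2\pi$-periodic, Lipschitz, concave on $[0,\pi]$, and $\max v=1$.

Examples are the sinusoidal characteristic $\sin\theta$ and the triangular one $\frac2\pi\arcsin(\sin\theta)$. The hold-in frequency is $\omega_h=K_{\rm vco}$. Equilibria on the increasing branches of $v$ are stable, and those on the decreasing branches are saddles.

**Definition 1.** The *pull-in frequency* $\omega_p$ is the largest $\omega\le\omega_h$ such that for $|\omega_e^{\rm free}|<\omega$ the model is globally stable, that is, every solution tends to an equilibrium.

**Definition 2.** The *lock-in frequency* $\omega_l$ is the largest $\omega\le\omega_h$ such that any abrupt change of $\omega_e^{\rm free}$ within $(-\omega,\omega)$, applied at a stable equilibrium, gives $\sup_{t>0}|\theta(t)-\theta(0)|<2\pi$. The *conservative lock-in frequency* $\omega_l^c\le\omega_l$ is defined in the same way, with all equilibria allowed as initial states.

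Definition 2 omits the usual requirement that the interval belong to the pull-in range. By Theorem 1 below, this changes nothing under (H).

Measure time in units of $\tau_1+\tau_2$ and put
$$a=\frac{\tau_2}{\tau_1+\tau_2},\quad b=1-a,\quad G=K_{\rm vco}(\tau_1+\tau_2),\quad \gamma=\frac{\omega_e^{\rm free}}{K_{\rm vco}},\quad z=\gamma-\frac x{\tau_1}.$$
We write $\gamma_p,\gamma_l,\gamma_l^c$ for the three frequencies divided by $K_{\rm vco}$. System (1) becomes
$$\dot\theta=Gy,\quad \dot z=-d,\qquad\text{where}\quad f=v-\gamma,\quad y=bz-af,\quad d=z+f.\tag{2}$$
Note that $z=y+ad$ and $bd=y+f$, and that $\dot y=-f$ whenever $y=0$. While $y>0$, a solution is a graph over $\theta$, and
$$Gzz'=-d-\frac{ad^2}{y}\le -f-z.\tag{3}$$
For $w=bz$ this gives
$$Gw'=-1-\frac fy,\qquad -Gww'=b^2d+\frac{a(y+f)^2}{y}=w+f+\frac{af^2}y.\tag{4}$$
For $0<\gamma<1$, let $\theta_s<\theta_u$ be the roots of $v=\gamma$ in $(0,\pi)$. After the step from $-\gamma$ to $\gamma$, the initial point $(\theta,z)$ is $(-\theta_s,2\gamma)$ for the stable equilibrium and $(-\theta_u,2\gamma)$ for the saddle. The mean over a period in $\theta$ is denoted by $\langle\cdot\rangle$.

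## III. Global stability analysis

By symmetry it suffices to consider $\gamma\ge0$. Call a solution *running* if $y>0$ for all large $t$ and $\theta\to+\infty$.

**Lemma 1.** *System (2) is globally stable for $\gamma=0$. For $0<\gamma<1$, every solution either tends to an equilibrium or is running. Along a running solution, $z>0$ eventually, the sequence $z(\theta_u+2\pi j)$ converges, and*
$$\limsup_{j\to\infty}\int_{\theta_u+2\pi(j-1)}^{\theta_u+2\pi j}z\,d\theta\le2\pi\gamma.\tag{5}$$

*Proof.* The variable $z$ is bounded for $t\ge0$. The function $E=\frac12Gbz^2+\int_0^\theta f$ satisfies $\dot E=-G(bz^2+af^2)$, so it decreases strictly along nonconstant solutions. For $\gamma=0$ it is periodic, and LaSalle's principle applies on the cylinder. For $\gamma>0$ it bounds $\theta$ from below, and every solution with $\theta$ bounded above converges.

Suppose that $y=0$ at a point $\theta_1$ with $f(\theta_1)>0$. Then $z=af/b\ge0$ and the solution turns back. At a first return to $\theta_1$ it would have $y\ge0$, hence a value of $E$ at least as large, which is impossible. Also, $y$ cannot decrease to zero where $f\le0$. Thus an unbounded solution is running.

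On a running solution, $bz=y+af>0$ where $f\ge0$, and $\dot z>-z$ where $f<0$. So $z>0$ eventually. The graph does not cross its $2\pi$-translate, so $z(\theta_u+2\pi j)$ is monotone and converges. Integration of (3) gives (5). ∎

**Theorem 1.** *Assume (H) and let $0<\omega<\omega_h$. Model (1) with $\omega_e^{\rm free}=\omega$ is globally stable if and only if its solution starting from the stable equilibrium for $\omega_e^{\rm free}=-\omega$ tends to an equilibrium. Consequently, for all $K_{\rm vco},\tau_1>0$ and $\tau_2\ge0$,*
$$\omega_l^c\le\omega_l\le\omega_p.$$

*Proof.* See Appendix A. The idea is that a running solution which stays above the initial point of the step lies above a triangle of area $2\pi\gamma$ on each period, in contradiction with (5). ∎

Thus a loss of global stability is always revealed by the step $-\omega\to\omega$, even when it is caused by a hidden oscillation. The lock-in frequencies computed for the lead-lag filter in [7], [8] need no separate check of global stability.

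## IV. Conservative lock-in range and pull-in range

**Theorem 2.** *For all $K_{\rm vco},\tau_1>0$ and $\tau_2\ge0$, model (1) satisfies*
$$\omega_p^2\le\tfrac83\,\omega_h\omega_l^c\quad\text{for the triangular characteristic},$$
$$\omega_p^2\le4\,\omega_h\omega_l^c\quad\text{for the sinusoidal characteristic}.$$

In both cases the constant is $8\mu$, where $\mu=\langle v^2\rangle$.

*Proof.* See Appendix B. Cycle slipping after a small step forces $G$ to be large, and a large $G$ allows us to construct a periodic curve above which all solutions are running. ∎

For the triangular characteristic with $\tau_1=0.0633$, $\tau_2=0.0225$, $K_{\rm vco}=250$, the values in [8] are $\omega_l^c\approx73.732$ and $\omega_l\approx77.758$. The theorems give $77.7<\omega_p<221.8$. The interval is wide, but the next section shows that neither constant can be improved.

## V. Sharpness

**Proposition 1.** *The constants in Theorem 2 cannot be reduced, even if $\omega_l^c$ is replaced by $\omega_l$.*

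*Proof.* Fix a small $a>0$. If $\gamma>a/(2-a)$, then $y$ has a positive lower bound near the line $z=2\gamma$, and $z'=O(1/G)$ there. So the step $-\gamma\to\gamma$ slips a cycle for large $G$. Hence $\limsup_{G\to\infty}\gamma_l\le a/(2-a)$.

On the $j$-th period of a running solution, (4) and Lemma 1 give $\langle w+af^2/y\rangle=\gamma+o(1)$ as $j\to\infty$. They also give $Gw'\le1/a$, so the oscillation of $w$ on this period is at most $2\pi/(aG)+o(1)$. Therefore $y\le\langle w\rangle+\delta+o(1)$, where $\delta=2a+2\pi/(aG)$. Since $\langle f^2\rangle\ge\mu$, we get $\gamma\ge2\sqrt{a\mu}-\delta$. Thus
$$\liminf_{G\to\infty}\frac{\gamma_p^2}{\gamma_l}\ge4(2-a)(\sqrt\mu-\sqrt a)^2,$$
which tends to $8\mu$ as $a\to0$. ∎

For $q\ge1$ and $0<\delta<\pi$, consider the odd $2\pi$-periodic characteristic equal to $\theta/\delta$ on $[0,\delta]$ and to $\big(\frac{\pi-\theta}{\pi-\delta}\big)^q$ on $[\delta,\pi]$. It satisfies (H) exactly when $q=1$.

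**Proposition 2.** *For these characteristics and $\tau_2=0$,*
$$\limsup_{\delta\to0}\ \limsup_{G\to\infty}\frac{\omega_p}{\omega_l}\le\frac4{q+3}.$$
*Hence the constant $1$ in $\omega_l\le\omega_p$ is best possible in the class (H), and for each $q>1$ this inequality fails for suitable $\delta$ and $G$.*

*Proof.* Put $Y(\theta)=(2\int_{|\theta|}^\pi v)^{1/2}$ on $[-\pi,\pi]$, $\gamma=c/\sqrt G$ and $y=\eta/\sqrt G$. Then
$$\eta\eta'=-v+(c-\eta)/\sqrt G.$$
If $c>\langle Y\rangle$, choose $h>0$ with $c>\langle\sqrt{h^2+Y^2}\rangle$. The solution with $\eta(-\pi)=h$ tends uniformly to $\sqrt{h^2+Y^2}$ as $G\to\infty$. Integrating the equation, we get $\eta(\pi)>\eta(-\pi)$ for large $G$, so this solution is running.

If $c<Y(0)/2$, any step within $[-\gamma,\gamma]$ from the stable equilibrium near $0$ starts with $E\le2c^2+o(1)$. At $\theta=\pm\pi$ we have $E\ge Y(0)^2/2-o(1)$, so no cycle is slipped.

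The inner upper limit is therefore at most $2\langle Y\rangle/Y(0)$. As $\delta\to0$, $Y$ tends to a multiple of $(\pi-|\theta|)^{(q+1)/2}$, and this ratio tends to $4/(q+3)$. ∎

## VI. Conclusions

For a PLL with lead-lag filter and a characteristic satisfying (H), global stability follows from the absence of cycle slipping after frequency steps. For the two classical characteristics, $\omega_l^c$ and $\omega_h$ bound the pull-in frequency from both sides without any knowledge of the time constants. We have not determined whether $\omega_p^2\le8\langle v^2\rangle\omega_h\omega_l^c$ holds throughout the class (H).

## Appendix A: Proof of Theorem 1

Put
$$J_-=[\theta_u-2\pi,-\theta_s],\quad J_+=[-\theta_s,\theta_u],\quad I=\int_{\theta_s}^{\theta_u}v\,d\theta,\quad z_*=\max\{2\gamma,\sqrt{2I/G}\}.$$
We use the following comparison principle.

**(C)** Let $z>0$ satisfy (3) on a compact interval, and let $Z\ge0$ satisfy $G(Z^2/2)'\ge-f-Z$. If $z\ge Z$ at the right endpoint, then $z\ge Z$ on the interval.

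Indeed, $\Delta=Z^2-z^2$ satisfies $G\Delta'\ge-2\Delta/(Z+z)$.

### A. The interval $J_+$

Let $\ell_+$ be the linear function with $\ell_+(-\theta_s)=2\gamma$ and $\ell_+(\theta_u)=0$. Consider any function $h=\alpha f+\beta\ell_+$ with $\alpha>0$ and $h(-\theta_s)<0$. It is convex on $[-\theta_s,0]$, concave on $[0,\theta_u]$, and zero at $\theta_u$. Hence *once $h$ is positive, it stays positive until $\theta_u$*.

**Lemma 2.** *Let a solution have $y>0$ and $z>0$ on $J_+$.*

*(i) If $z(-\theta_s)\ge2\gamma$, then $z\ge\ell_+$ on $J_+$.*

*(ii) If $2G\gamma^2<I$, then $z(-\theta_s)\ge z_*$.*

*Proof.* (i) With $c=-\ell_+'>0$, system (2) gives
$$Gy(z-\ell_+)'=(bGc-1)(z-\ell_+)-h,\qquad h=(1+aGc)f+(1-bGc)\ell_+.$$
Here $h(-\theta_s)=-2\gamma Gc<0$. So $z-\ell_+$, multiplied by a positive integrating factor, is first nondecreasing and then nonincreasing. It is nonnegative at both endpoints, hence everywhere.

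(ii) Put $F_+(\theta)=\int_\theta^{\theta_u}(f+\ell_+)$, so that $F_+(-\theta_s)=I$. The function $F_+-I(\ell_+/2\gamma)^2$ vanishes at both endpoints, and its derivative is $-h$ for a function $h$ of the above type. So it is nonnegative, and $Z=z_*\sqrt{F_+/I}\ge\ell_+$. Since $z_*^2=2I/G$, we have $G(Z^2/2)'=-f-\ell_+\ge-f-Z$. Also $Z(\theta_u)=0$, and (C) applies. ∎

### B. The interval $J_-$

**Lemma 3.** *There is $\varepsilon>0$ such that every solution with $y>0$, $z>0$ on $J_-$ and $z(-\theta_s)\ge z_*$ satisfies $\int_{J_-}z\ge\gamma|J_-|+\varepsilon$.*

*Proof.* The function $-f$ is concave on $[-\pi,0]$ and equals $2\gamma$ at $-\theta_u$ and $-\theta_s$. Let $k>0$ be its right derivative at $-\theta_u$. Since $v'$ is even about $-\pi$, we have $-f'\ge k$ almost everywhere on $[\theta_u-2\pi,-\theta_u]$.

Define $V=-f$ on $[-\theta_u,-\theta_s]$ and $V=2\gamma+k(\theta+\theta_u)$ for $\theta\le-\theta_u$. Then $V$ is concave, $V\ge-f$ on $J_-$, and $V$ vanishes at a point $\theta_0\le\theta_u-2\pi$.

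Let $\ell_-\le V$ be the chord from $(\theta_0,0)$ to $(-\theta_s,2\gamma)$, and put $F_-(\theta)=\int_{\theta_0}^\theta(V-\ell_-)$. Both $\ell_-$ and the linear part of $V$ have mean $\gamma$ on their intervals, so $F_-(-\theta_s)=I$.

The function $F_--I(\ell_-/2\gamma)^2$ vanishes at $\theta_0$ and $-\theta_s$. Its derivative is concave, zero at $\theta_0$ and negative at $-\theta_s$. So the function is nonnegative, and it is positive just to the left of $-\theta_s$. Thus $Z=z_*\sqrt{F_-/I}\ge\ell_-$, with strict inequality somewhere in $J_-$. Moreover,
$$G(Z^2/2)'=\frac{Gz_*^2}{2I}(V-\ell_-)\ge V-\ell_-\ge-f-Z\quad\text{on }J_-.$$
By (C), $\int_{J_-}z\ge\int_{J_-}Z>\int_{J_-}\ell_-\ge\gamma|J_-|$, and $Z$ does not depend on the solution. ∎

### C. End of the proof

Suppose that the system is not globally stable. By Lemma 1 it has a running solution. On each late period with $z(-\theta_s+2\pi j)\ge z_*$, Lemmas 2(i) and 3 give $\int z\ge2\pi\gamma+\varepsilon$. By (5), therefore, $z(-\theta_s+2\pi j)<z_*$ for all large $j$. Lemma 2(ii) now shows that $2G\gamma^2\ge I$, that is, $z_*=2\gamma$.

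Thus the point $(-\theta_s,2\gamma)$ lies above a translate of the running solution. Solutions do not cross and $y$ increases with $z$, so the solution from this point is running too. This proves the equivalence, the other direction being trivial. If $0<\gamma<\gamma_l$, this solution is not running, so $\gamma_l\le\gamma_p$. ∎

## Appendix B: Proof of Theorem 2

If $\gamma_l^c\ge1/(8\mu)$, there is nothing to prove. Otherwise fix $\sigma$ with $\gamma_l^c<\sigma<1/(8\mu)$. Thus $\sigma<3/8$ in the triangular case and $\sigma<1/4$ in the sinusoidal case. It suffices to find a running solution for $\gamma=\sqrt{8\mu\sigma}$ and then let $\sigma\downarrow\gamma_l^c$. Put
$$\lambda=\sqrt{a/(2\sigma)}.$$

### A. The worst step

In Subsections A and B, $\theta_s$ and $\theta_u$ correspond to $\gamma=\sigma$, and $\mathcal C$ is the solution from $(-\theta_u,2\sigma)$ for this value of $\gamma$. It has $y>0$ at least for $\theta<\theta_s$.

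Since $v\le-\sigma$ on $[-\theta_u,-\theta_s]$, we have $z\ge2\sigma$ there. In particular $d(-\theta_s)\ge0$, and $\dot d=-d+Gv'y$ gives $d\ge0$ on $[-\theta_s,\theta_s)$.

**Lemma 4.** *The solution $\mathcal C$ has $y>0$ on all of $[-\theta_u,\theta_u)$.*

*Proof.* Otherwise its first arc is a graph $y=Y(\theta)$ ending on $y=0$ at some $\theta_1\in[\theta_s,\theta_u)$. Put $Y=0$ on $[\theta_1,\theta_u]$ and
$$\Omega=\{|\theta|\le\theta_u,\ -Y(-\theta)\le y\le Y(\theta)\}.$$
With $p=y+av$, the system reads $\dot\theta=Gy$, $\dot p=\gamma-v-y$. Lowering $\gamma$ lowers $\dot p$ and preserves $\dot\theta$. So for $|\gamma|\le\sigma$ no solution leaves $\Omega$ through the upper arc. On the adjacent horizontal segment $\dot y=\gamma-v\le0$, and on the side $\theta=\theta_u$ we have $\dot\theta\le0$. By symmetry, $\Omega$ is positively invariant. Inside $\Omega$ the phase increases only for $\theta<\theta_1$ and decreases only for $\theta>-\theta_1$.

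Consider a step from $\gamma_0$ to $\gamma$ within $[-\sigma,\sigma]$. By symmetry let $\gamma_0<\gamma$. The solution starts at a point $\theta_0$ with $v(\theta_0)=\gamma_0$, $d=0$ and $y=\gamma-\gamma_0$.

- For a stable equilibrium take $|\theta_0|\le\theta_s$. On this interval $Y\ge\sigma-v$, because $d\ge0$ along $\mathcal C$. So the initial point is in $\Omega$, and $|\theta(t)|\le\theta_1$.
- For a saddle take $\theta_0\in[\theta_u-2\pi,-\theta_u]$. Here $v$ decreases, so $d\le0$ and $0<y\le\gamma-v\le2\sigma$ until the solution enters $\Omega$ at $\theta=-\theta_u$. Hence $\theta_0\le\theta(t)\le\theta_1$.

No cycle is slipped in either case, which contradicts $\sigma>\gamma_l^c$. ∎

### B. Lower bounds for the gain

Here $f=v-\sigma$. Let $w_*(\theta)$, $\pi/2\le\theta<\theta_u$, be the separatrix entering the saddle from the left. Along $\mathcal C$ we have $w\ge w_*$, since otherwise, by Lemma 4, $\mathcal C$ would be a second orbit entering the saddle from this side. Put
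$$n=\int_{\theta_s}^{\pi/2}f=\int_{\pi/2}^{\theta_u}f,\qquad \Phi=\frac G2(w_*^2-a^2f^2).$$
By (4), $-Gww'\ge b^2d+4a\max(f,0)$. Integration along $\mathcal C$ gives
$$D:=\frac G2\big(4b^2\sigma^2-a^2(1-\sigma)^2\big)\ge b^2\int_{-\theta_u}^{\pi/2}(z+f)\,d\theta+4an+\Phi(\pi/2).\tag{6}$$

**Triangular characteristic.** Put $\kappa=2G/\pi$ and $W=2b\sigma/(1-\sigma)$. We claim that
$$\kappa(W-a)\ge3,\qquad\text{and}\qquad\kappa(W-a)\ge\tfrac72\ \text{ if }a\ge\sigma.\tag{7}$$

Here $n=\frac\pi4(1-\sigma)^2$ and $D=n\kappa(W^2-a^2)$. The separatrix is $w_*=\rho f$, where $\rho>a$ solves $\kappa\rho(\rho-a)=\rho+b$. Hence $\Phi(\pi/2)=n(\rho+1+ab/\rho)$.

On $[-\theta_u,-\theta_s]$ we have $d\ge v+\sigma$, and the integral of $v+\sigma$ is $-2n$.

On $[-\theta_s,\pi/2]$ the system is linear, so the curvature of an orbit has constant sign. Near $\pi/2$, $f>0$ increases and $y$ decreases, so $w'$ decreases by (4). Thus $w$, and with it $d$, is concave on this interval. The interval has length $\frac\pi2(1+\sigma)$, and $d(-\theta_s)\ge0$, $d(\pi/2)\ge(1-\sigma)(1+\rho/b)$. So the integral of $d$ over it is at least $n(1+W/b)(1+\rho/b)$.

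Now (6) becomes
$$\kappa(W^2-a^2)\ge S:=W(\rho+b)+a(5+b)+(1+b)\rho+ab/\rho.\tag{8}$$
In particular $W>a$, that is, $a<2\sigma/(1+\sigma)$. So $a<6/11$ and $\lambda<1$.

Suppose that $\kappa(W-a)<3$. With $u=\rho-a$, this means $W<a+3\rho u/(1+u)$. We have
$$S-3(W+a)=W(u-2)+a(2+b)+(1+b)\rho+ab/\rho.$$
This is positive if $u\ge2$. If $u<2$, it exceeds
$$2\rho-a(a-b)-\rho\,\frac{3u(2-u)}{1+u}\ge\Big(2-\frac1{11}-\frac53\Big)\rho>0,$$
where we used $9u^2-13u+5>0$. So $S>3(W+a)$, and (8) contradicts the supposition.

If $a\ge\sigma$, then $W\le2a$. Since also $W\le6b/5$, we get $ab\ge5W^2/12$. Using $\rho+b>1$ and $b>5/11$, we obtain
$$S-\tfrac72(W+a)\ge-\tfrac52W+a(\tfrac32+b)+2\sqrt{ab(1+b)}\ge\Big(-\frac52+\frac{43}{44}+2\sqrt{\frac{20}{33}}\Big)W>0.$$
This proves (7).

**Sinusoidal characteristic.** We claim that
$$G(2\sigma-a)>2(1+\lambda)(1+ab).\tag{9}$$

The ratio $\rho(\theta)=w_*/f>a$ satisfies
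$$Gf\rho'=G|f'|\rho-\frac{\rho+b}{\rho-a}.$$
The right side increases in both $\theta$ and $\rho$. If it were positive somewhere, it would stay bounded away from zero, and $\rho$ would tend to infinity at $\theta_u$. But the separatrix has a finite slope there. So $\rho'\le0$.

Along the separatrix $y=w_*(1-a/\rho)$, hence $y'\le yw_*'/w_*$. Since $-Gyw_*'=w_*+bf$,
$$-\Phi'=w_*+bf-aGfy'\ge f(\rho+b)(1+a/\rho)\ge f(1+2\sqrt{ab}).$$
Thus $\Phi(\pi/2)\ge n(1+2\sqrt{ab})$.

By Lemma 2(i), $z\ge\ell_+$ along $\mathcal C$ on $[-\theta_s,\pi/2]$. (If $\mathcal C$ is the separatrix, apply the lemma to solutions slightly above it and pass to the limit.) Put $L=\theta_u-\theta_s\in(2.6,\pi)$. Using also $z\ge2\sigma$ on $[-\theta_u,-\theta_s]$, we get
$$\int_{-\theta_u}^{\pi/2}(z+f)\,d\theta\ge\sigma\Big(L-\frac{L^2}{4\pi}\Big)-n>2\sigma-n.$$
Since $n\ge1-\pi\sigma/2>0.6$, (6) gives
$$D>2b^2\sigma+0.6\big(a(5+b)+2\sqrt{ab}\big).$$
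In particular $D>0$, so $a<2\sigma/(1+\sigma)<2/5$ and $\lambda<1$. Using $a=2\sigma\lambda^2$, $\sigma<1/4$ and $b>3/5$, we find
$$D/\sigma>2(1-\lambda^2)+0.6(11\lambda^2+4\lambda)\ge2(1+\lambda)(1+\lambda^2).$$
On the other hand,
$$D/\sigma=G(2\sigma-a-a\sigma)\big(b+\lambda^2(1-\sigma)\big)\le G(2\sigma-a)\big(b+\lambda^2(1-\tfrac a2)^2\big)\le G(2\sigma-a)\frac{1+\lambda^2}{1+ab}.$$
The last step holds because $(1+a)b\le1$ and $(1+a)(1-a/2)^2\le1$. This proves (9).

### C. A sufficient condition for a running solution

From now on $\gamma=\sqrt{8\mu\sigma}<1$. For $p>a\gamma$ put
$$g(p)=\frac{p^2}{p-a\gamma},\qquad R(p)=\frac{p(\gamma-p)}{p-a\gamma}=b\gamma-p+\frac{ab\gamma^2}{p-a\gamma}.$$
The function $g$ is convex and $R$ is decreasing. For $p=y+av=w+a\gamma$, the first equation in (4) is equivalent to
$$Gg(p)p'=R(p)-\frac{vp}{p-av}.\tag{10}$$

**Lemma 5.** *Let $a<P<Q$, and put $M=(P+Q)/2$, $r=a/P$, $\chi=v/(1-rv)$, $\bar\chi=\langle\chi\rangle$. A running solution exists if*
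$$R(Q)\ge\bar\chi,\qquad G(Q-P)g(M)\ge N:=\int_0^\pi\frac{v\,d\theta}{1-r^2v^2}+\frac\pi2\bar\chi^2.\tag{11}$$

*Proof.* On $[-\pi,0]$ the function $\bar\chi-\chi$ is nonnegative, and its integral is the first term of $N$. On $[0,\pi]$ we have $\chi\ge v\ge\frac2\pi\min(\theta,\pi-\theta)$, so the integral of its positive part is at most the second term. Thus the periodic primitive of $\bar\chi-\chi$ has oscillation at most $N$.

By convexity, $N\le G\int_P^Qg$. So there is a periodic function $\Pi$ with values in $[P,Q]$ such that $Gg(\Pi)\Pi'=\bar\chi-\chi$. The expression $vp/(p-av)=v+av^2/(p-av)$ does not increase with $p$, and $R(\Pi)\ge\bar\chi$. Hence $\Pi$ is a subsolution of (10). A solution starting above $\Pi$ has $y\ge P-a>0$ forever. ∎

Suppose now that $a>0$ and that $P>a$ satisfies
$$\bar\chi\le P/b,\qquad(1+b)P\le\lambda\gamma.\tag{12}$$
Since $\gamma>(1+b)P$, there is $Q>P$ with $\gamma=Q(bQ+P)/(bQ+aP)$. This equation says that $R(Q)=P/b$, so the first condition in (11) holds. Direct computation gives
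$$2M-\gamma=\frac{aP^2}{bQ+aP}\in[0,aP],\qquad \gamma-(1+b)P=(Q-P)\Big(1+\frac{abP}{bQ+aP}\Big).$$
The first relation yields $\gamma/2\le M\le\gamma/(1+b)$, so $g(M)=M/(1-a\gamma/M)\ge\gamma/(2b^2)$. The second yields $Q-P\ge\gamma(1-\lambda)/(1+ab)$. Therefore
$$b^2(Q-P)g(M)\ge\frac{2\mu(2\sigma-a)}{(1+\lambda)(1+ab)}.\tag{13}$$

### D. Choice of $P$ and $Q$

*Case 1: $a=0$.* Take $Q=\gamma$ and $P>0$ small. It suffices that $G\gamma^2/2>\int_0^\pi v$. For the triangular characteristic, (7) gives $G\gamma^2/2\ge\pi(1-\sigma)>\pi/2$. For the sinusoidal one, (9) gives $G\gamma^2/2>2$.

*Case 2: sinusoidal characteristic, $a>0$.* Write $b=\cos\varphi$ with $0<\varphi<\pi/2$, and take $r=\sin\varphi$, $P=a/r$. Then $\bar\chi=(1/b-1)/r=P/b$ and $(1+b)P=r\le\sqrt{2a}=\lambda\gamma$, so (12) holds. Further,
$$\frac{b^2N}2=\varphi\cot\varphi+\frac{\pi a}{4(1+b)}\le1,$$
because $\varphi\cot\varphi\le1-\varphi^2/3\le1-2a/3$ and $b>3/5$. Now (9) and (13) give (11).

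In the two remaining cases $v$ is triangular, and
$$\bar\chi=\frac{\operatorname{artanh}r-r}{r^2},\qquad\frac{2N}\pi=-\frac{\ln(1-r^2)}{r^2}+\bar\chi^2.$$

*Case 3: $0<a\le\sigma$.* Take $P=r=\sqrt a$ and $Q=\gamma-\sqrt a/3>P$. The power series give
$$\bar\chi\le\frac{\sqrt a}{3b}=\frac{\gamma-Q}b\le R(Q),\qquad\frac{2b^2N}\pi\le b+\frac a9=1-\frac{8a}9.$$
The inequality $b^2g(M)\ge(1-2a)M+a\gamma$ is equivalent to $a^2(M-\gamma)^2\ge0$. Together with $\gamma\sqrt a\le a+\gamma^2/4$ and $\gamma^2=8\sigma/3$, it gives
$$\begin{aligned}b^2(Q-P)g(M)&\ge\Big(\gamma-\frac{4\sqrt a}3\Big)\Big(\frac\gamma2+\frac{(1-2a)\sqrt a}3\Big)\\
&\ge\frac{10\sigma-7a-2a(2\sigma-a)}9\ge\frac{10\sigma-7a}9\Big(1-\frac{2a}3\Big).\end{aligned}$$
Also $W-a\le(10\sigma-7a)/3$, since both sides are linear in $a$ and the inequality holds at $a=0$ and $a=\sigma$. By (7), $\kappa(10\sigma-7a)\ge9$. Hence
$$\kappa b^2(Q-P)g(M)\ge1-\frac{2a}3\ge\frac{2b^2N}\pi,$$
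and (11) holds.

*Case 4: $a>\sigma$.* Take $r=\sqrt{1-b^3}$ and $P=a/r$, so that $P^2=a/(1+b+b^2)$. Differentiation and $(1-r^2)^{1/3}\le1-r^2/3$ show that $\operatorname{artanh}r\le r(1-r^2)^{-1/3}$. Hence $\bar\chi\le P/b$. Also $(1+b)P\le2\sqrt{a/3}=\lambda\gamma$, because $3(1+b)^2\le4(1+b+b^2)$. So (12) holds.

Using $-\ln b\le a/\sqrt b$ and $3\sqrt b\le2+b$, we get
$$\frac{2b^2N}\pi\le\frac{3b^{3/2}+a}{1+b+b^2}\le1.$$
By (13) and the second inequality in (7), it remains to check that
$$m(1+\lambda)(1+ab)\le\frac73,\qquad m:=\frac{W-a}{2\sigma-a}=\frac1{1-\sigma}\Big(1-\frac{\sigma\lambda^2}{1-\lambda^2}\Big).$$
Here $\lambda^2>1/2$, so $m\le1$. If $\lambda^2\le3/4$, the product is at most $\frac54\big(1+\frac{\sqrt3}2\big)<\frac73$. If $\lambda^2>3/4$, then $m\le\frac{1-3\sigma}{1-\sigma}\le1-2\sigma\le1-a$, and the product is at most $2$.

In every case Lemma 5 gives a running solution. Hence $\gamma_p^2\le8\mu\sigma$. ∎
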